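# Global Observability of Doppler-Only Orbit Determination from a Single Ground Station

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that an arbitrarily short Doppler record from one ground station determines almost every orbit uniquely. The result holds in the exact gravity field of any uniformly rotating body, for any station off the spin axis whose plumb line is neither parallel nor perpendicular to that axis. It extends to fields with moving third bodies. No initial estimate is needed, and the carrier frequency and receiver offset may be unknown. The Doppler curves also determine the field: an analytic potential that reproduces them for a set of orbits of positive measure equals the true one, in coordinates centered at the station, up to a similarity. The proof recovers the Poisson bracket of phase space from Wronskians of the observations. For spacecraft clusters, we deduce that nine exact unlabeled samples per spacecraft determine the number of spacecraft, their orbits and their frequency calibrations. With noise, a kernel embedding estimator converges at rate $n^{-1/2}$.

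## 1 Introduction

The received frequency of a radio beacon is the cheapest tracking datum that a small spacecraft provides. After a clustered deployment it may be the only one. The carriers are then imperfectly calibrated, the signals may be unlabeled, and no accurate first orbit is available.

Sharma and Cutler (2018) treated this situation as a learning problem. They regress the orbit on a kernel embedding of the distribution of the observations. Their theory assumes observability, meaning that different orbits produce different observation curves. For Doppler data they left this hypothesis unproved and supported it by experiment (see their Section 6.2). Every consistent method needs the same hypothesis.

The question is as old as satellite tracking. Guier and Weiffenbach (1958) and Patton (1960) fitted orbits to Doppler curves, and the idea that the Earth's rotation breaks the symmetry of the measurement dates from that period. A successful fit does not exclude a distant second solution. Soileau (2007) studied Keplerian orbits observed from one platform, using range together with information on the radial motion about the central body. Christian et al. (2022) and Mancini et al. (2026) used polynomial homotopy to avoid an initial estimate. The latter obtain finitely many candidates from six or seven simultaneous receivers.

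General observability theory does not settle the question either. The rank test of Hermann and Krener (1977) is local. The genericity theorems of Aeyels (1981) and Takens (1981) perturb the output, whereas here both the output and the field are prescribed. Differential algebra can compute the observable functions of one given rational model (Demin et al., 2026), but does not cover arbitrary mass distributions. We know of no earlier proof of global uniqueness from single-station Doppler data, even for the $J_2$ field.

Our approach is related to the uniqueness theory of Hamiltonian realizations (Crouch and van der Schaft, 1987), where the symplectic structure is recovered from the response to inputs. A passive station has no inputs. We use instead the fact that range and range rate have Poisson bracket one at every time. This gives infinitely many linear equations for the bracket, and we show that they determine it.

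We make the following contributions.

1. We prove that one Doppler arc determines almost every orbit among all visible orbits, and that the family of Doppler curves determines the field (Theorem 2).
2. We show how the observations determine the Poisson bracket (Theorem 3).
3. We recover a cluster from finitely many exact unlabeled samples (Theorem 4), and at the parametric rate from noisy ones (Theorem 5).

Section 2 collects background and Section 3 states the problem. Section 4 proves the main theorem, Section 5 treats clusters, and Sections 6 and 7 discuss scope. The computation behind Theorem 3 is in the Appendix.

## 2 Background

**Notation.** Analytic means real analytic, and null sets are Lebesgue null. Dot and cross products are extended bilinearly to complex vectors. A trigonometric polynomial is a finite sum of terms $c_\nu e^{i\nu t}$ with arbitrary real frequencies $\nu$. Its mean is denoted by $\langle\cdot\rangle$.

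**Bivectors.** A bivector $\Pi\in\Lambda^2\mathcal V$ is a skew form on $\mathcal V^*$, with
$$(\xi_1\wedge\xi_2)(A,B)=A(\xi_1)B(\xi_2)-A(\xi_2)B(\xi_1).$$
Its rank and range are those of the associated map $\mathcal V^*\to\mathcal V$.

**Poisson brackets.** On $\mathbb R^6$ with coordinates $(y,v)$, put $\pi=\sum_i\partial_{y_i}\wedge\partial_{v_i}$, $\{f,h\}=\pi(df,dh)$ and $X_f=\{\cdot,f\}$. Flows of time-dependent Hamiltonians preserve $\pi$. If a diffeomorphism $\Phi$ satisfies
$$\{f\circ\Phi,h\circ\Phi\}=\alpha^2\{f,h\}\circ\Phi\quad\text{for all }f,h, \tag{1}$$
then
$$D\Phi\,X_{f\circ\Phi}=\alpha^2X_f\circ\Phi. \tag{2}$$

**Analytic sets.** We use the following standard fact.

**Lemma 1.** *The common zero set of any family of analytic functions on an analytic manifold is a countable union of analytic submanifolds.*

*Proof.* Work in a connected chart and induct on dimension. If all the functions vanish identically, we are done. Otherwise choose $f\not\equiv0$ in the family. Its zeros are covered by the hypersurfaces $\{\partial^kf=0,\ \nabla\partial^kf\ne0\}$, indexed by multi-indices $k$. Restrict the family to each of them. ∎

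**Mean embeddings.** Let $\mu_P$ be the mean embedding of a distribution $P$ on $\mathbb R^2$ for the kernel $e^{-|z-z'|^2/2}$. Then $\|\mu_P-\mu_Q\|$ is the distance between the characteristic functions of $P$ and $Q$ in $L^2$ of the standard Gaussian measure (Sriperumbudur et al., 2010). The empirical embedding of $n$ independent samples satisfies $\mathbb E\|\hat\mu_n-\mu_P\|^2\le1/n$.

## 3 Problem Setup

A *tracking model* $\mathfrak S$ consists of an open set $\Omega\subset\mathbb R^3\times\mathbb R$, an analytic potential $U$ on $\Omega$, and an analytic station path $R$ with $(R(t),t)\in\Omega$ for all $t$. A spacecraft obeys $\ddot x=\nabla U(x,t)$. With $y=x-R(t)$ and $v=\dot y$, the motion has Hamiltonian
$$H=\tfrac12|v|^2-W(y,t),\qquad W(y,t)=U(R(t)+y,t)-U(R(t),t)-\ddot R(t)\cdot y.$$
The vector $g(t)=\nabla W(0,t)$ is the apparent gravity at the station. Its direction is the *plumb line*.

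Write $\rho=|y|$ and $\ell=y/\rho$. A state $\gamma=(y,v)$ is *visible* at time $t$ if $y\ne0$ and $(R(t)+sy,t)\in\Omega$ for $0\le s\le1$. This is an open condition.

Fix an epoch $t_0$, and let $\rho(\gamma,t)$ be the range of the orbit with state $\gamma$ at $t_0$. The station records
$$F_\theta(t)=b-a\dot\rho(\gamma,t),\qquad\theta=(\gamma,a,b),\quad a>0,\ b\in\mathbb R. \tag{3}$$
Here $a$ is the carrier frequency divided by the speed of light, and $b$ is the carrier frequency plus any receiver offset. Both may be unknown.

Let $\tilde{\mathfrak S}$ be a second model, whose quantities carry tildes. A state $\tilde\gamma$ *matches* $\gamma$ if the two produce the same record near $t_0$ for some choice of the constants in (3). Equivalently, there are $\alpha>0$ and $\beta_0,\beta_1\in\mathbb R$ such that
$$\tilde\rho(\tilde\gamma,t)=\alpha\rho(\gamma,t)+\beta_0+\beta_1t\quad\text{near }t_0. \tag{4}$$

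A *similarity* from $\mathfrak S$ to $\tilde{\mathfrak S}$ is a matrix $A=\alpha O$, with $\alpha>0$ and $O$ orthogonal, such that
$$\tilde W(Ay,t)=\alpha^2W(y,t)\quad\text{near }(0,t_0).$$
Rotating, reflecting or rescaling a whole model cannot be detected from (3). The problem is to decide whether matches arise in any other way.

## 4 Identification of the Orbit and the Field

### 4.1 Framework

Fix a state with $y\neq0$ at some epoch, and let $T=\mathbb R^6$ be the tangent space there. Adjoin three formal vectors, one for each constant in (4):
$$\mathcal V_0=T\oplus\mathbb RZ,\qquad\mathcal V=\mathcal V_0\oplus\mathbb RP_0\oplus\mathbb RP_1.$$
Assign linearly to each $\xi\in\mathcal V$ the germ of a function of time, by
$$f_\delta=\partial_\gamma\rho(\gamma,t)\,\delta\quad(\delta\in T),\qquad f_Z=\rho(\gamma,t),\qquad f_{P_0}=1,\qquad f_{P_1}=t.$$
The *Wronskian map* is the linear map on $\Lambda^2\mathcal V$ given by
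$$\operatorname{Wr}(\xi_1\wedge\xi_2)=f_{\xi_1}\dot f_{\xi_2}-f_{\xi_2}\dot f_{\xi_1}.$$
The flow preserves the bracket, and $\{|y|,\ell\cdot v\}=1$. Hence
$$\operatorname{Wr}(\pi)=1=\operatorname{Wr}(P_0\wedge P_1). \tag{5}$$

Call the state *regular* if (5) is the only relation among the 36 Wronskians, that is, if
$$\ker\operatorname{Wr}=\mathbb R\,(\pi-P_0\wedge P_1).$$
At a regular state the map $\xi\mapsto f_\xi$ is injective. Indeed, if $f_\xi=0$ with $\xi\ne0$, the eight-dimensional space $\xi\wedge\mathcal V$ lies in the kernel.

### 4.2 Mathematical Analysis

We impose three assumptions on $\mathfrak S$ and none on $\tilde{\mathfrak S}$.

**A I.** The set $\Omega$ is connected and contains $\{|x|>r_0\}\times\mathbb R$ for some $r_0$. For some $\mu>0$ and all $|k|\le2$, uniformly in $t$,
$$\partial_x^k\big(U-\mu/|x|\big)=O(|x|^{-3-|k|})\quad\text{as }|x|\to\infty.$$

**A II.** We have $R(t)=C(t)+p(\cos\omega t,\sin\omega t,0)$, where $p,\omega>0$ and $C$ is a real trigonometric polynomial whose frequencies have modulus less than $\omega/2$. The vector $J=\langle R\times\dot R\rangle$ is nonzero.

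**A III.** The vectors $g(t)$ span $\mathbb R^3$.

The estimate in A I holds for a Newtonian mass distribution of constant total mass that stays in a fixed ball and has its barycenter at the origin. It puts no bound on the departure from a Kepler field near the bodies. In A II, the circle is the daily rotation and $C$ is the slower motion of the planet. By analyticity, if A III holds then it holds on every time interval.

For one uniformly rotating body, $C$ is constant and $J=(0,0,p^2\omega)$. In that case A III says that the plumb line is neither parallel nor perpendicular to the spin axis.

**Theorem 2.** *Let $\mathfrak S$ satisfy A I–A III and let $\tilde{\mathfrak S}$ be any tracking model. For almost every state $\gamma=(y,v)$ of $\mathfrak S$ visible at $t_0$, the following holds. If a visible state $\tilde\gamma$ of $\tilde{\mathfrak S}$ matches $\gamma$, then there is a similarity $A$ from $\mathfrak S$ to $\tilde{\mathfrak S}$, and $\tilde\gamma=(Ay,Av)$. In particular:*

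1. *Almost every visible state of $\mathfrak S$ is matched by no other visible state of $\mathfrak S$.*
2. *If no similarity exists, the visible states of $\tilde{\mathfrak S}$ match only a null set of visible states of $\mathfrak S$.*

Only the true state is required to avoid a null set. The competitor may be any visible state, bound or unbound. The proof rests on the next result.

**Theorem 3.** *Under A I and A II, the regular states at each epoch form an open set of full measure.*

The proof is given in Appendix A.

*Proof of Theorem 2.* There is at most one similarity. Two of them would give a similarity $A=\alpha O$ from $\mathfrak S$ to itself. Differentiation at $y=0$ gives $A^{\mathsf T}g(t)=\alpha^2g(t)$, so $A=\alpha^2I$ by A III. Hence $\alpha=1$ and $A=I$. This also shows that statement 1 follows from the general assertion.

**Step 1: a failure gives an analytic map.** Consider the tuples $(\gamma,\tilde\gamma,\alpha,\beta_0,\beta_1)$ with both states visible, $\gamma$ regular and $\alpha>0$. If a similarity $A$ exists, require also that $\tilde\gamma\ne(Ay,Av)$. These tuples form an open set. In it, (4) is the vanishing of countably many analytic functions, namely the Taylor coefficients at $t_0$.

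Suppose the theorem fails. By Theorem 3, the solutions of (4) in this open set project onto a non-null set of states $\gamma$. By Lemma 1 and Sard's theorem, the projection is a submersion at some point of an analytic manifold of solutions. A local section gives analytic functions $\tilde\gamma=\Phi(\gamma)$, $\alpha(\gamma)$, $\beta_0(\gamma)$, $\beta_1(\gamma)$ on a ball. We shall reach a contradiction by showing that $\Phi$ is induced by a similarity.

**Step 2: the map preserves the bracket up to a constant.** Differentiating (4) in a direction $\delta\in T$ gives $\tilde f_{D\Phi\,\delta}=f_{j\delta}$, where
$$j\delta=\alpha\delta+d\alpha(\delta)Z+d\beta_0(\delta)P_0+d\beta_1(\delta)P_1.$$
Both $j$ and $\xi\mapsto f_\xi$ are injective, so $D\Phi$ is invertible.

Push the Poisson bivector of the second model forward by $j\circ D\Phi^{-1}$. The result is a bivector $\Pi\in\Lambda^2\mathcal V$ of rank six and range $jT$. Equation (5) for the second model gives $\operatorname{Wr}(\Pi)=1$. By regularity,
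$$\Pi=(1+k)\pi-kP_0\wedge P_1$$
for some real $k$. This bivector has rank two if $k=-1$ and rank eight if $k\ne0,-1$. Therefore $\Pi=\pi$ and $jT=T$. It follows that $\alpha,\beta_0,\beta_1$ are constant and that $\Phi$ satisfies (1).

Define $\Phi_t$ by flowing from time $t$ to $t_0$ in the first model, applying $\Phi$, and flowing back to $t$ in the second. Write $\Phi_t(y,v)=(\tilde y,\tilde v)$. Pass to a smaller ball and a short time interval about $t_0$, so that each $\Phi_t$ is a diffeomorphism onto its image, both states are visible, and $L=y\times v$ and $\tilde L=\tilde y\times\tilde v$ are nonzero.

Each $\Phi_t$ satisfies (1), and $|\tilde y|=\alpha|y|+\beta_0+\beta_1t$. The Hamiltonian field of $|y|$ is $-\ell\cdot\partial_v$. Hence (2) gives
$$\Phi_t(y,v+\lambda\ell)=(\tilde y,\tilde v+\alpha\lambda\tilde\ell)\quad\text{for small }\lambda. \tag{6}$$

**Step 3: the potentials agree along the lines of sight.** In the variables $(r,\dot r,\ell,L)$, with $r=|y|$, the equations of motion are
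$$\ddot r=h:=\frac{|L|^2}{r^3}+\ell\cdot\nabla W(r\ell,t),\qquad\dot\ell=\frac{L\times\ell}{r^2},\qquad\dot L=r\ell\times\nabla W(r\ell,t).$$
None of the right sides contains $\dot r$. Thus $\dot r\,\partial_r$ is the only term of the total time derivative that raises the degree in $\dot r$. By induction, $\rho^{(k+2)}$ is a polynomial in $\dot r$ of degree at most $k$, and its coefficient of $\dot r^k$ is $\partial_r^kh$.

By (4), $\tilde\rho^{(k+2)}=\alpha\rho^{(k+2)}$ for all $k\ge0$. The substitution (6) changes only the two radial velocities. Fix $t,\ell,L,\tilde\ell,\tilde L$, and regard $h$ and $\tilde h$ as functions of the radius. Comparing coefficients of $\lambda^k$ gives $\alpha^k\tilde h^{(k)}(\tilde\rho)=\alpha h^{(k)}(\rho)$. Summing the Taylor series,
$$\tilde h(\tilde\rho+\alpha s)=\alpha h(\rho+s)\quad\text{for small }s.$$

By visibility, this identity continues analytically to $-\min(\rho,\tilde\rho/\alpha)<s\le0$. Each side tends to $+\infty$ if its argument tends to zero, and stays bounded otherwise. Hence $\tilde\rho=\alpha\rho$. This holds for all $t$ near $t_0$, so also $\dot{\tilde\rho}=\alpha\dot\rho$.

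We now have $\tilde h(\alpha r)=\alpha h(r)$ for $0<r\le\rho$. The singular terms at $r=0$ give $|\tilde L|=\alpha^2|L|$. Integrating the remaining terms from $r=0$ gives
$$\tilde W(s\tilde y,t)=\alpha^2W(sy,t),\qquad0\le s\le1. \tag{7}$$

**Step 4: the map does not depend on time.** Since $|v|^2=\dot\rho^2+|L|^2/\rho^2$, Step 3 gives $|\tilde v|=\alpha|v|$. With (7), this yields $\tilde H\circ\Phi_t=\alpha^2H$. By (2),
$$D\Phi_t\,X_H=X_{\tilde H}\circ\Phi_t.$$
On the other hand, $\Phi_t$ sends solutions to solutions, so
$$\partial_t\Phi_t+D\Phi_t\,X_H=X_{\tilde H}\circ\Phi_t.$$
Hence $\partial_t\Phi_t=0$, and $\tilde y$ in (7) is a function of $(y,v)$ alone.

**Step 5: the plumb line makes the map linear.** Differentiate (7) at $s=0$:
$$\tilde g(t)\cdot\tilde y=\alpha^2g(t)\cdot y\quad\text{for all }t\text{ near }t_0.$$
Choose three times at which the vectors $g(t)$ form a basis. Then $y=M\tilde y$ for a constant matrix $M$. As $y$ ranges over an open set, $M$ is invertible. Put $A=M^{-1}$.

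We have $|Ay|=\alpha|y|$ on an open set, so $A/\alpha$ is orthogonal. Differentiating $\tilde y=Ay$ along solutions gives $\tilde v=Av$. Finally, (7) gives $\tilde W(Ay,t)=\alpha^2W(y,t)$ on a nonempty open subset of every small neighborhood of $(0,t_0)$. By analyticity it holds on a whole neighborhood. So $A$ is a similarity and $\Phi(y,v)=(Ay,Av)$, contrary to Step 1. ∎

The assumptions at infinity enter only through Theorem 3, which concerns one orbit at a time. Regularity can therefore be checked far from the planet and then carried to low orbits by analyticity. The competing orbit never has to be continued.

## 5 Learning Theory

**Preliminaries.** Assume A I–A III, and fix a compact interval $I$ with $t_0$ in its interior. Let $\Theta\subset\mathbb R^8$ be the open set of parameters $\theta=(\gamma,a,b)$ whose orbit is visible throughout $I$. Call $\theta$ *good* if $\gamma$ is regular and is matched by no other visible state. By Theorems 2 and 3, this excludes only a null set of states $\gamma$.

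A good parameter has two properties.

- **(G1)** If $\theta'\in\Theta$ and $F_{\theta'}=F_\theta$ at infinitely many points of $I$, then $\theta'=\theta$. By analyticity the states match, so they coincide. The constants then coincide because $\rho,1,t$ are linearly independent.
- **(G2)** The derivative of $\theta\mapsto F_\theta$ is injective. Integrating $\delta F=0$ in time gives a linear relation among the functions $f_\xi$, and regularity forces this relation to be trivial.

By (G1), the observability hypothesis of Sharma and Cutler (2018, Section 4.2) holds on every compact set of good parameters. For any prior with a density, such sets can be chosen with probability arbitrarily close to one.

A *cluster* is a set of distinct good parameters $\theta_1,\dots,\theta_k$. We first treat exact data. The dimension count below is of the kind used by Sontag (2002), and the new input is (G1).

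**Theorem 4.** *Let $t_1,\dots,t_n$ have a joint density on $I^n$. At time $t_i$ the station records $F_{\theta_{j(i)}}(t_i)$, where the label $j(i)$ is hidden. Suppose that each label occurs at least nine times. Almost surely, the parameters in $\Theta$ whose curves pass through at least nine data points are exactly $\theta_1,\dots,\theta_k$, and each data point lies on exactly one of these curves.*

*Proof.* Fix nine labels $j_1,\dots,j_9$, with repetition allowed. Consider the tuples $(\theta,s_1,\dots,s_9)$, with $s_i$ interior to $I$, such that
$$\theta\in\Theta\setminus\{\theta_1,\dots,\theta_k\},\qquad F_\theta(s_i)=F_{\theta_{j_i}}(s_i)\quad(1\le i\le9).$$
By Lemma 1 they form a countable union of manifolds. By (G1), the fibers over $\theta$ are finite, so each manifold has dimension at most eight. Its projection to $I^9$ is therefore null. Take the finite union over all choices of nine labels and nine sample indices. The last assertion holds because two true curves meet at only finitely many times. ∎

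Thus the data determine $k$, the orbits, the calibrations and the labels. The same proof needs eight samples per spacecraft if the receiver offset is known, and seven if the carriers have a known common value as well.

For noisy data we make two further assumptions.

**L I.** The observations are $n$ independent copies of $(t,F_{\theta_j}(t)+e)$, where $t$, $j$ and $e$ are independent. The time $t$ has a known density on $I$, the noise $e$ has an arbitrary known law, and the hidden label $j$ has unknown probabilities $w_1,\dots,w_k>0$.

**L II.** The number $k$ is known, and the cluster lies in a known compact set $\mathcal K\subset\Theta$.

The set $\mathcal K$ may contain parameters that are not good. Let $\Delta$ be the probability simplex. For $\vartheta\in\mathcal K^k\times\Delta$, let $\mu_\vartheta$ be the mean embedding of the corresponding law of one observation. Let $\vartheta_0$ be the true value, and let $d$ be Euclidean distance minimized over relabelings.

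**Theorem 5.** *Under L I and L II, any measurable minimizer $\hat\vartheta_n$ of $\|\mu_\vartheta-\hat\mu_n\|$ over $\mathcal K^k\times\Delta$ satisfies*
$$\mathbb E\,d(\hat\vartheta_n,\vartheta_0)^2\le C/n,$$
*where $C$ is finite and does not depend on $n$.*

*Proof.* The characteristic function of an observation is
$$\psi_\vartheta(s_1,s_2)=\mathbb E\big[\exp(is_2e)\big]\int\exp(is_1t)\sum_jw_j\exp\big(is_2F_{\theta_j}(t)\big)\,dP(t),$$
where $P$ is the law of the time. The first factor is nonzero near $s_2=0$, and the second is entire. Hence $\psi_\vartheta$ determines the measure $\sum_jw_j\delta_{F_{\theta_j}(t)}$ for every $t$ in the support of $P$.

Suppose $\mu_\vartheta=\mu_{\vartheta_0}$. Each true curve then agrees with some curve of $\vartheta$ at infinitely many times. By (G1), $\vartheta$ contains all $k$ true parameters. Evaluation at a time when their curves are distinct identifies the weights. So $d(\vartheta,\vartheta_0)=0$.

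The map $\vartheta\mapsto\psi_\vartheta$ is $C^1$ from $\Theta^k\times\mathbb R^k$ into Gaussian $L^2$, by dominated convergence. If its derivative at $\vartheta_0$ vanishes in some direction, the same reasoning gives
$$\sum_j\big(\delta w_j+isw_j\,\delta F_j(t)\big)\exp\big(isF_{\theta_j}(t)\big)=0$$
for all $s$ and all $t$ in the support of $P$. Except at finitely many times the exponents are distinct. Hence $\delta w_j=0$ and $\delta F_j\equiv0$, and the direction is zero by (G2).

Injectivity of the derivative near the relabelings of $\vartheta_0$, and compactness elsewhere, give
$$d(\vartheta,\vartheta_0)\le C_0\|\mu_\vartheta-\mu_{\vartheta_0}\|.$$
As usual for minimum distance estimators (see Briol et al., 2019), the triangle inequality gives $\|\mu_{\hat\vartheta_n}-\mu_{\vartheta_0}\|\le2\|\hat\mu_n-\mu_{\vartheta_0}\|$. The claim follows with $C=4C_0^2$. ∎

## 6 Results and Discussion

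**Earth orbits.** Theorem 2 covers the Kepler field, the $J_2$ field and every finite spherical harmonic model referred to the center of mass. It also covers the exact exterior field of any uniformly rotating body, with the antenna outside the mass. No coefficient needs to be small or generic, and the motion may be chaotic.

**Lunar orbits.** In the circular restricted three-body problem with a spinning Earth, $C$ describes the Earth's monthly motion. The daily and monthly contributions to $J$ make an acute angle, so A II holds. Assumption A III persists under a sufficiently small tidal acceleration at the station. Further bodies on bounded analytic paths are allowed as long as A I–A III hold.

**Necessary exceptions.** In the Kepler model all geostationary orbits have $\dot\rho\equiv0$, so "almost every" cannot be replaced by "every". For an equatorial station, each orbit matches its mirror image in the equator, so A III cannot be dropped. For a polar station or a nonrotating planet, each orbit matches all its rotations about the station's vertical.

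**Limitations.** Equation (3) is the instantaneous first-order Doppler model, and the dynamics omit drag. The constant in Theorem 5 depends on the cluster and the arc, and may be large for short arcs or close spacecraft. We make no claim about the cost of the minimization.

## 7 Conclusions and Future Work

Under A I–A III, one station and an arbitrarily short Doppler arc determine almost every orbit, without knowledge of the carrier. The family of Doppler curves also determines the field seen from the station, up to similarity. This supplies the observability needed by learning approaches to orbit determination, and it resolves unlabeled clusters. It remains open to describe the exceptional orbits in a general field, to bound the conditioning in terms of the arc length, and to treat drag, for which the flow no longer preserves the bracket.

## Appendix

### A. Proof for Theorem 3

Put $\mathcal E=\Lambda^2\mathcal V_0$ and $\mathcal O=(P_0\wedge\mathcal V_0)\oplus(P_1\wedge\mathcal V_0)$. The space $\mathcal E\oplus\mathcal O$ is a complement to $\mathbb R(\pi-P_0\wedge P_1)$. A state is therefore regular exactly when $\operatorname{Wr}$ is injective on $\mathcal E\oplus\mathcal O$. Appendices B–D prove the following.

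**Lemma 6.** *There are a state and an epoch at which $\operatorname{Wr}$ is injective on $\mathcal E$ and injective on $\mathcal O$.*

The extended phase space
$$\mathcal M=\{(y,v,t):y\ne0,\ (R(t)+y,t)\in\Omega\}$$
is connected, since deleting the graph of $R$ does not disconnect $\Omega\subset\mathbb R^4$. The Taylor coefficients of the Wronskians are analytic on $\mathcal M$. Injectivity on a fixed subspace means that some maximal minor of these coefficients is nonzero. So injectivity at one point implies injectivity on an open set of full measure. By Lemma 6, this applies to $\mathcal E$ and to $\mathcal O$ separately.

To combine the two, take the solution with $y(0)=0$ and some $v(0)\ne0$. Since $W$ is analytic at the station, all nearby solutions and their variations are holomorphic on a fixed complex disc about $t=0$. Make the disc small enough that $q=y\cdot y$ has only its double zero in the closed disc, and that $\ddot q>0$ on the real diameter.

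Now replace $y(0)$ by a small nonzero vector perpendicular to $v(0)$. By convexity, $q$ is positive on the real diameter. By Rouché's theorem it still has two zeros in the disc. They are nonreal and conjugate, hence simple. This situation persists on an open subset of $\mathcal M$.

For $\xi\in\mathcal V_0$, the function $f_\xi$ is a holomorphic function divided by $\rho=\sqrt q$. Continuation around one simple zero of $q$ therefore fixes each function in $\operatorname{Wr}(\mathcal E)$ and changes the sign of each function in $\operatorname{Wr}(\mathcal O)$. The two spaces meet only in zero. Choose a point of this open subset at which both restrictions are injective. That point is regular.

Hence the regular points form an open set of full measure in $\mathcal M$. Regularity is constant along each trajectory in $\mathcal M$, because the flow preserves $\pi$ and the Wronskians are analytic in time. A non-null set of irregular states at one epoch would sweep out a non-null subset of $\mathcal M$. The theorem follows. ∎

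### B. Distant Circular Orbits

Choose the unit of length so that $\mu=1$. For an inclination in $(0,\pi/2)$ with cosine $c$ and sine $s$, put
$$X(\tau)=(\cos\tau,\ c\sin\tau,\ s\sin\tau),\qquad N=X\times X'=(0,-s,c).$$
Fix the inclination so that $N$ is not parallel to $J$. Primes denote derivatives in the slow time $\tau=\varepsilon^{3/2}t$.

Let $x(t)=\varepsilon^{-1}X_\varepsilon(\tau)$ be the true solution for which $X_\varepsilon$ has the same initial data as $X$. By A I, the scaled force and its spatial derivative differ from the Keplerian ones by $O(\varepsilon^2)$. Gronwall's inequality gives $X_\varepsilon=X+O(\varepsilon^2)$ in $C^2[0,1]$.

Likewise each variation of $x$ has the form $\varepsilon^{-1}\Xi_\varepsilon$, with $\Xi_\varepsilon=\Xi+O(\varepsilon^2)$ in $C^2[0,1]$. Here $\Xi$ has the same initial data as $\Xi_\varepsilon$ and solves
$$\Xi''=-\Xi+3(\Xi\cdot X)X. \tag{8}$$
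This identifies $\mathcal V_0$ with the fixed space of pairs $\xi=(\Xi,\kappa)$, where $\kappa$ is the coefficient of $Z$. All estimates below are uniform on bounded subsets of this space.

Write $R=\langle R\rangle+D$ and $m=(1,-i,0)$. Then
$$D(t)=\tfrac p2\big(me^{i\omega t}+\bar me^{-i\omega t}\big)+\big(\text{terms with }0<|\nu|<\omega/2\big).$$
With $Y=X_\varepsilon-\varepsilon\langle R\rangle$, we have $\varepsilon y=Y-\varepsilon D$. This gives the exact formula
$$G_\xi:=\varepsilon^2\rho f_\xi=\sigma^\varepsilon_\xi-\varepsilon\,\eta^\varepsilon_\xi\cdot D+\varepsilon^2\kappa|D|^2, \tag{9}$$
where $\sigma^\varepsilon_\xi=\Xi_\varepsilon\cdot Y+\kappa|Y|^2$ and $\eta^\varepsilon_\xi=\Xi_\varepsilon+2\kappa Y$. Each of these two quantities is a polynomial in $\varepsilon$ with coefficients smooth in $\tau$, plus an error $O(\varepsilon^2)$ in $C^2$. At $\varepsilon=0$ we write
$$\sigma_\xi=\Xi\cdot X+\kappa,\qquad\eta_\xi=\Xi+2\kappa X,\qquad u_\xi=\eta_\xi\cdot m.$$

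The following averaging lemma separates the frequencies of the station's motion.

**Lemma 7.** *Suppose $\sum_\nu c_\nu(\tau,\varepsilon)e^{i\nu t}=0$ for $0\le\tau\le1$, where $\nu$ ranges over a fixed finite set. Suppose each $c_\nu$ is the sum of a smooth function, whose derivatives of each order are bounded uniformly in $\varepsilon$, and an error $O(\varepsilon^3)$ in $C^1$. Then for each $\nu$ and each $\chi\in C_c^\infty(0,1)$,*
$$\int\chi c_\nu\,d\tau=O(\varepsilon^{9/2}).$$

*Proof.* Multiply the identity by $\chi e^{-i\nu t}$ and integrate in $\tau$. In each term of a different frequency, an integration by parts gains a factor $\varepsilon^{3/2}$. Do this three times for the smooth part and once for the error. ∎

The hypothesis on $c_\nu$ holds for any polynomial in $\tau$, $\kappa$, $\sigma^\varepsilon$, $\eta^\varepsilon$ and their first derivatives, multiplied by $\varepsilon^j$ with $j\ge1$. All the coefficients in Appendix D are sums of such terms.

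### C. A Computation on the Circular Orbit

For a bivector $\Pi\in\Lambda^2\mathcal V_0$, write $[A,B]=\Pi(A,B)$. We regard $\sigma,\eta,u$ and their derivatives at time $\tau$ as linear forms on $\mathcal V_0$. Define a vector $B(\tau)$ by $[\eta_i,\eta_j]=\sum_k\epsilon_{ijk}B_k$. For $\Pi=\xi_1\wedge\xi_2$, this is $B=\eta_{\xi_1}\times\eta_{\xi_2}$.

**Lemma 8.** *Every real bivector satisfying*
$$[\sigma,u]\equiv0,\qquad[u,u']\equiv0 \tag{10}$$
*is a linear combination of three bivectors $K_0,K_1,K_2$. For these, the pair $([\sigma,\sigma'],B)$ equals $(1,0)$, $(0,4X)$ and $(0,X_3X)$ respectively, where $X_3=s\sin\tau$.*

*Proof.* Put $\zeta=e^{i\tau}$, $n=\frac12(1,-ic,-is)$ and $c_\pm=(1\pm c)/2$. Then $X=\zeta n+\zeta^{-1}\bar n$, and
$$w:=X\cdot m=\cos\tau-ic\sin\tau=c_-\zeta+c_+\zeta^{-1}.$$
Neither $w$ nor $w'$ vanishes. The solutions of (8) are classical (Clohessy and Wiltshire, 1960) and can be checked by substitution. Together with $Z$ they give the following table, in which $E$ and $\bar E$ are complex conjugates.

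| Element | $\eta$ | $\sigma$ | $u$ |
|---|---|---|---|
| $Z$ | $2X$ | $1$ | $2w$ |
| rotations | $X',\ N\cos\tau,\ N\sin\tau$ | $0$ | $w',\ is\cos\tau,\ is\sin\tau$ |
| $E$ | $\zeta^2n-3\bar n$ | $-\zeta$ | $c_-\zeta^2-3c_+$ |
| $\bar E$ | $\zeta^{-2}\bar n-3n$ | $-\zeta^{-1}$ | $c_+\zeta^{-2}-3c_-$ |
| $S$ | $\tau X'-\frac23X$ | $-\frac23$ | $\tau w'-\frac23w$ |

Let $\mathcal G$ be the real span of $Z$ and the rotations. Call an element *periodic* if it has no $S$ component. The table shows two facts:

- A real periodic element with constant $\sigma$ lies in $\mathcal G$.
- The map $\xi\mapsto u_\xi$ is injective on $\mathcal G$, as one sees by taking first the real part and then the imaginary part.

Let $K_0$ be the Poisson bivector of the Kepler problem on the solutions of (8). It has $[\eta_i,\eta_j]=0$ and $[\eta_i,\eta_j']=\delta_{ij}$. Since $m\cdot m=0$ and $|X|=1$, it satisfies (10) and has the stated pair.

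*The secular part.* Write $\Pi=S\wedge\xi+\Pi_0$, with $\xi$ and $\Pi_0$ built from periodic elements. The coefficients of $\tau$ in (10) give
$$\sigma_\xi w'=0,\qquad w'u_\xi'-w''u_\xi=0.$$
So $\xi$ is a rotation and $u_\xi=\lambda w'$ for some $\lambda\in\mathbb C$. For a rotation, $\operatorname{Re}u_\xi$ is a multiple of $\sin\tau$. Since $c\ne0$, this forces $\lambda$ to be real. Thus $\xi$ is a multiple of the rotation $X'$.

The same argument applies to $K_0$, whose $S$ component is nonzero by nondegeneracy. Subtracting a multiple of $K_0$, we may assume that $\Pi$ has no $S$ component. Then
$$\Pi=id\,E\wedge\bar E+\Pi_1+\big(E\wedge\xi+\bar E\wedge\bar\xi\big),$$
with $d\in\mathbb R$, $\Pi_1\in\Lambda^2\mathcal G$ and $\xi\in\mathcal G\otimes\mathbb C$. In each equation of (10), the first two terms and the term in parentheses produce powers of $\zeta$ of opposite parity. The two groups therefore satisfy (10) separately.

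*The first group.* The contribution of $\Pi_1$ to $[u,u']$ is constant. The coefficient of $\zeta^2$ in $u_Eu_{\bar E}'-u_{\bar E}u_E'$ is $6ic_-^2\neq0$. Hence $d=0$.

Write $\Pi_1=Z\wedge\xi_1+\Pi_2$, where $\xi_1$ is a rotation and $\Pi_2$ involves only rotations. Then $[\sigma,u]=u_{\xi_1}$, so $\xi_1=0$. The rotations form a three-dimensional space, so $\Pi_2=(b_1\times X)\wedge(b_2\times X)$ for some $b_1,b_2\in\mathbb R^3$. This bivector depends only on $b=b_1\times b_2$, and
$$[u,u']=b\cdot\big((X\times m)\times(X'\times m)\big)=(b\cdot m)(N\cdot m).$$
Since $N\cdot m=is\ne0$ and $b$ is real, $b$ is a multiple of $(0,0,1)$. Let $K_2$ correspond to $b=(0,0,1)$. It has $[\sigma,\sigma']=0$ and $B=(b\cdot X)X=X_3X$.

*The second group.* Write $u_\xi=d_1\zeta+d_2\zeta^{-1}$ and $u_{\bar\xi}=d_3\zeta+d_4\zeta^{-1}$. The coefficients of $\zeta^{3}$ and $\zeta^{-3}$ in $[u,u']=0$ give $d_1=d_4=0$. The equation $[\sigma,u]=0$ becomes
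$$d_2+d_3+\sigma_\xi u_E+\overline{\sigma_\xi}\,u_{\bar E}=0.$$
Hence $\sigma_\xi=0$ and $d_3=-d_2$. We may thus write $\eta_\xi=\lambda X'+N(\lambda_1\zeta+\lambda_2\zeta^{-1})$ with complex coefficients. The conditions $d_1=d_4=0$ read
$$\lambda c_-+s\lambda_1=0,\qquad-\lambda c_++s\lambda_1=0,$$
so $\lambda=\lambda_1=0$. Then $d_3=-d_2$ says that $\lambda_2$ is purely imaginary.

Let $K_1$ correspond to $\lambda_2=i$. It has $[\sigma,\sigma']=0$. Using $n\times N=-in$, we find
$$B=2\operatorname{Re}\big((\zeta^2n-3\bar n)\times i\zeta^{-1}N\big)=2\operatorname{Re}\big(\zeta n+3\zeta^{-1}\bar n\big)=4X.\qquad∎$$

### D. Proof for Lemma 6

We show that the orbit of Appendix B has both properties for all small $\varepsilon$. A Wronskian that vanishes as a germ vanishes for $0\le\tau\le1$, by analyticity.

**Injectivity on $\mathcal E$.** Suppose that along a sequence $\varepsilon\to0$ there are bivectors $\Pi\in\mathcal E$ of norm one with $\operatorname{Wr}(\Pi)=0$. Multiplying all functions by a common factor multiplies their Wronskians by its square, so $[G,\dot G]=0$. We expand this using (9), omitting the superscript $\varepsilon$ in the display:
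$$\begin{aligned}
0={}&-\varepsilon[\sigma,\eta\cdot\dot D]+\varepsilon^{3/2}[\sigma,\sigma']+\varepsilon^2\Big([\eta\cdot D,\eta\cdot\dot D]+[\sigma,\kappa]\tfrac{d}{dt}|D|^2\Big)\\
&-\varepsilon^{5/2}\Big([\sigma,\eta'\cdot D]+[\eta\cdot D,\sigma']\Big)-\varepsilon^3\Big([\eta\cdot D,\kappa]\tfrac{d}{dt}|D|^2+|D|^2[\kappa,\eta\cdot\dot D]\Big)\\
&+\varepsilon^{7/2}\Big([\eta\cdot D,\eta'\cdot D]+|D|^2[\kappa,\sigma']\Big)-\varepsilon^{9/2}|D|^2[\kappa,\eta'\cdot D].
\end{aligned}$$

Because $m\cdot m=0$ and $\langle D\rangle=0$, the frequencies of $|D|^2$ have modulus less than $3\omega/2$ and differ from $\pm\omega$. So no term containing $|D|^2$ or its derivative has frequency $2\omega$. Neither does any term linear in $D$. The $2\omega$ coefficient of $[\eta^\varepsilon\cdot D,\eta^\varepsilon\cdot\dot D]$ is a multiple of $[\eta^\varepsilon\cdot m,\eta^\varepsilon\cdot m]=0$. Only the first term of order $\varepsilon^{7/2}$ contributes at that frequency.

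In terms of the forms at $\varepsilon=0$, the coefficients at frequencies $\omega$, $2\omega$ and $0$ are therefore
$$\begin{aligned}
c_\omega&=-\tfrac{i\omega p}2\,\varepsilon\,\big([\sigma,u]+O(\varepsilon)\big),\\
c_{2\omega}&=\tfrac{p^2}4\,\varepsilon^{7/2}\big([u,u']+O(\varepsilon)\big),\\
c_0&=\varepsilon^{3/2}\big([\sigma,\sigma']+\varepsilon^{1/2}B\cdot J+O(\varepsilon)\big).
\end{aligned}$$
The last line uses $[\eta\cdot D,\eta\cdot\dot D]=B\cdot(D\times\dot D)$ and $\langle D\times\dot D\rangle=J$.

Apply Lemma 7. The leading functions lie in a fixed finite-dimensional space, on which finitely many test functions $\chi$ define a norm. Hence, uniformly on $[0,1]$,
$$[\sigma,u]=O(\varepsilon),\qquad[u,u']=O(\varepsilon),\qquad[\sigma,\sigma']+\varepsilon^{1/2}B\cdot J=O(\varepsilon).$$
The first two estimates put $\Pi$ within $O(\varepsilon)$ of the solution space of the fixed linear system (10). By Lemma 8,
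$$\Pi=k_0K_0+k_1K_1+k_2K_2+O(\varepsilon).$$
The third estimate becomes
$$k_0+\varepsilon^{1/2}(4k_1+k_2X_3)(J\cdot X)=O(\varepsilon).$$
Since $J$ is nonzero and not parallel to $N$, the functions $1$, $J\cdot X$ and $X_3(J\cdot X)$ have trigonometric degrees exactly $0$, $1$ and $2$. They are linearly independent. So $k_0=O(\varepsilon)$ and $k_1,k_2=O(\varepsilon^{1/2})$, which contradicts $|\Pi|=1$.

**Injectivity on $\mathcal O$.** Suppose that along a sequence $\varepsilon\to0$,
$$\operatorname{Wr}\big(P_0\wedge\xi_0+\varepsilon^{3/2}P_1\wedge\xi_1\big)=\dot f_{\xi_0}+\tau\dot f_{\xi_1}-\varepsilon^{3/2}f_{\xi_1}=0,\qquad|\xi_0|+|\xi_1|=1.$$
Put $Q=G_Z=\varepsilon^2\rho^2$. Multiplying by $\varepsilon^4\rho^3$ gives
$$Q\big(\dot G_{\xi_0}+\tau\dot G_{\xi_1}-\varepsilon^{3/2}G_{\xi_1}\big)-\tfrac12\dot Q\big(G_{\xi_0}+\tau G_{\xi_1}\big)=0.$$
Every term carries a factor $\varepsilon^j$ with $j\ge1$, so Lemma 7 applies. Let $\sigma_*=\sigma_{\xi_0}+\tau\sigma_{\xi_1}$ and $u_*=u_{\xi_0}+\tau u_{\xi_1}$. From (9), with $\sigma_Z=1$ and $u_Z=2w$,
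$$c_\omega=-\tfrac{i\omega p}2\,\varepsilon\,\big(u_*-\sigma_*w+O(\varepsilon)\big),\qquad c_{2\omega}=\tfrac{i\omega p^2}4\,\varepsilon^2\big(wu_*+O(\varepsilon)\big).$$
A subsequence of $(\xi_0,\xi_1)$ thus converges to a nonzero pair for which $u_*\equiv0$ and $\sigma_*\equiv0$.

For this pair, the coefficient of $\tau^2$ in $u_*$ shows that $\xi_1$ is periodic. Write $\xi_0=kS+\xi_2$ with $\xi_2$ periodic. Separating the remaining powers of $\tau$ gives
$$\sigma_{\xi_1}=0,\qquad u_{\xi_1}=-kw',\qquad\sigma_{\xi_2}=\tfrac23k,\qquad u_{\xi_2}=\tfrac23kw.$$
Both $\xi_1$ and $\xi_2$ lie in $\mathcal G$, where $u$ is injective. The last equation gives $\xi_2=\frac k3Z$, so $\sigma_{\xi_2}=k/3$. Comparison with the third equation gives $k=0$. Then $\xi_1=\xi_2=0$, so the pair is zero, a contradiction. ∎
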